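# Sharp Stability of Hilbert Space Embeddings with Spectral Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convolution kernel embeds probability measures injectively as soon as its spectrum has full support, even if the spectrum vanishes along curves or surfaces. We ask what such zeros cost. If the maximum mean discrepancy (MMD) of two distributions is $\varepsilon$, how large can their Gaussian MMD be?

The answer depends on the curvature of the zero set. Suppose the spectrum vanishes to order $2m$ on a compact $\ell$-dimensional submanifold of $\mathbb{R}^d$. We show that the best conceivable bound is $\varepsilon^{(2d-\ell)/(2d-\ell+4m)}$, and that it holds if and only if the second fundamental form has full noncommutative rank at every point. This covers every dimension and codimension, and extends to classes defined by moments. We also find the exact exponents for product and radial B-splines and, up to a $\log\log$ factor in the exponent, the worst behavior of any compactly supported kernel. As a consequence, the $B_1$-spline two-sample test can need order $n^3$ observations to detect what the Gaussian or Laplacian test detects with order $n$.

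## 1 Introduction

Distances between probability measures are useful in statistics when they can be estimated and when a small value means something. The maximum mean discrepancy, which is the distance between mean elements in a reproducing kernel Hilbert space, can be estimated at the rate $n^{-1/2}$ for every bounded kernel [12]. What a small value means depends on the kernel.

Sriperumbudur *et al.* [19] settled what the value zero means. A convolution kernel on $\mathbb{R}^d$ is *characteristic*, i.e., its MMD is a metric, exactly when its spectrum has full support. They deduced that compactly supported kernels are characteristic, and suggested B-splines as inexpensive substitutes for the Gaussian and Laplacian kernels [19, Corollary 17]. They also observed numerically that the spline MMD has troughs when the two distributions differ at a frequency where the spectrum vanishes [19, Example 23]. This raises a question that seems not to have been pursued: how deep can the troughs be, and what is lost by making the substitution?

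Later work does not answer it. Spline and Gaussian kernels both metrize weak convergence [18], so the topology does not distinguish them. Quantitative comparisons with Wasserstein distances are given in [15, 22], and Pegoraro [17] recently obtained sharp inverse bounds for measures on a ball. These estimates concern spectra without zeros and measure the effect of high frequencies. The closest work is on deconvolution on the real line, where the order of a zero and the tail of the density are known to govern the rates [1, 10, 13]. On the line, however, the zero set has no geometry.

In this paper we show that the geometry is decisive. After posing the problem in §3, we prove our main tool in §4: an inequality of Nash type [16] for functions whose Fourier transform concentrates near a submanifold. For a hypersurface with nonvanishing curvature, such an inequality can be derived from the Stein–Tomas theorem. In higher codimension the Fourier decay behind that theorem can give the wrong exponent (Example 5), and we use a Brascamp–Lieb inequality on phase space instead. In §5 we obtain the necessary and sufficient curvature condition, the exponents for splines, and a bound for all compactly supported kernels. The consequences for testing are in §6. Appendix A states the results we quote, and Appendix B contains three lemmas of linear algebra.

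Several ideas come from elsewhere. Our lower bounds combine the perturbations of [19, Example 23] with Knapp's example from restriction theory [21]. Linear Brascamp–Lieb inequalities on phase space are used for entropic uncertainty relations in [4, 5]. The link between Brascamp–Lieb inequalities and noncommutative rank is developed in [9], and semistability is used as a notion of curvature in [11].

## 2 Notation

We write $\hat f(\omega)=\int e^{-i\omega\cdot x}f(x)\,dx$, and likewise for measures. A *kernel* is a function $\psi(x)=\int e^{-ix\cdot\omega}\Psi(\omega)\,d\omega$ whose *spectrum* $\Psi\not\equiv0$ is even, nonnegative, continuous and integrable. For probability measures $P,Q$ we put $\mu=P-Q$. The MMD of $\psi$ is then given by [20]

$$\gamma(P,Q)^2=\int_{\mathbb{R}^d}|\hat\mu|^2\,\Psi\,d\omega .$$

Throughout, $\psi_0$ is a *reference kernel* whose spectrum $\Psi_0$ is strictly positive, and $\gamma_0$ is its MMD. Gaussian and Laplacian kernels are examples.

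For $s>0$, let $\mathfrak D_s=\{P:\int|x|^s\,dP\le1\}$, and let $\mathfrak D_0$ be the set of all probability measures. The constants in $\lesssim$ and $\asymp$ never depend on $P$, $Q$, $\delta$ or $\varepsilon$. Statements involving $\delta$ or $\varepsilon$ are made for all sufficiently small positive values. For a linear space $\mathcal L$ of linear maps and a subspace $U$, we write $\mathcal LU$ for the span of the images of $U$.

## 3 The Modulus of Injectivity

**Definition 1.** *The modulus of injectivity of $\psi$ on $\mathfrak D_s$ is*
$$M_s(\varepsilon)=\sup\{\gamma_0(P,Q):P,Q\in\mathfrak D_s,\ \gamma(P,Q)\le\varepsilon\}.$$

If $\Psi_0\lesssim\Psi$, then $M_s(\varepsilon)\lesssim\varepsilon$, and using $\psi$ in place of $\psi_0$ loses only a constant. When $\Psi$ has zeros, we are interested in the following questions.

1. Which properties of the zero set determine $M_s$?
2. What is the modulus of a spline, and how bad can that of a compactly supported kernel be?
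3. Does the loss show up in the power of the two-sample test?

We begin with lower bounds, which come from placing $\hat\mu$ in a box where $\Psi$ is small.

**Lemma 2.** *Let $\Theta$ be an open rectangular box, in any orientation, with half-side lengths in $[\delta,1]$. There are $P,Q\in\mathfrak D_s$ such that, for every spectrum $\Phi$,*
$$\delta^{2s}|\Theta|\inf_\Theta\Phi\ \lesssim\ \int|\hat\mu|^2\Phi\ \lesssim\ \delta^{2s}|\Theta|\sup_\Theta\Phi ,$$
*with constants depending only on $d$ and $s$. If $s=0$, each of $P,Q$ consists of an atom of mass $1/2$ at the origin and a density bounded by $C|\Theta|$.*

*Proof.* Passing to a sub-box of half the size, we may assume $0\notin\Theta$. By convexity, $\Theta$ and $-\Theta$ are then disjoint. Write $\Theta=\omega_0+A(-1,1)^d$. Fix an even Schwartz probability density $G$ with $\operatorname{supp}\hat G\subset(-1,1)^d$, and put $g(x)=|\det A|\,G(A^Tx)$. Then $\int|x|^sg\lesssim\delta^{-s}$.

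Let $\lambda=c_s\delta^s$, where $c_0=1/2$ and $c_s$ is a small constant for $s>0$. Give $P$ and $Q$ mass $1-\lambda$ at the origin and densities $\lambda g(x)(1\pm\sin\omega_0\cdot x)$. Since $g$ is even, both are probability measures, and both lie in $\mathfrak D_s$. Finally,
$$|\hat\mu(\omega)|=\lambda\,|\hat g(\omega-\omega_0)-\hat g(\omega+\omega_0)|.$$
The two terms are supported in $\Theta$ and $-\Theta$, and $\|\hat g\|_2^2\asymp|\Theta|$. □

Given $s\ge 0$ and $m\ge1$, define the strictly increasing function
$$\alpha(\kappa)=\frac{2s+\kappa}{2s+\kappa+2m}.$$

**Corollary 3.** *Suppose that for every small $\delta$ there is a box as in Lemma 2, inside a fixed bounded set, with $|\Theta|\asymp\delta^\kappa$ and $\Psi\lesssim\delta^{2m}$ on $\Theta$. Then $M_s(\varepsilon)\gtrsim\varepsilon^{\alpha(\kappa)}$.*

*Proof.* Lemma 2 gives $\gamma^2\lesssim\delta^{2s+\kappa+2m}$ and $\gamma_0^2\gtrsim\delta^{2s+\kappa}$. □

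The whole $\delta$-neighborhood of a curved zero set is much larger than any box it contains. Upper bounds that use only $|\hat\mu|\le2$ therefore cannot match Corollary 3. We must show that the Fourier transform of a finite measure is unable to exploit the extra room.

## 4 Curvature and a Nash Inequality

**Definition 4** (Defect). *Let $\mathrm{II}$ be a symmetric, vector-valued bilinear map on a space $T$. Subspaces $U,U'\subset T$ form a null pair if $\mathrm{II}(U,U')=0$, and the size of the pair is $\dim U+\dim U'$. The defect of $\mathrm{II}$ is the largest size of a null pair, minus $\dim T$. For a submanifold $Z\subset\mathbb{R}^d$, $\Delta(\omega)$ denotes the defect of its second fundamental form at $\omega$.*

The pair $(T,\{0\})$ shows that the defect is nonnegative. By [8], $\dim Z-\Delta(\omega)$ is the noncommutative rank of the space of scalar forms $t\cdot\mathrm{II}$. Our proofs use only Definition 4.

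**Example 5.** For a hypersurface, $\Delta(\omega)$ is the number of vanishing principal curvatures. For a curve, $\Delta(\omega)=0$ means that the curvature is nonzero.

Now consider $Z=\{(u,v,u\times v):u,v\in\mathbb{R}^3\}\subset\mathbb{R}^9$ at the origin. Every nonzero scalar form has rank $4$ on a tangent space of dimension $6$. Nevertheless $\Delta=0$. Indeed, the three coordinate Hessians satisfy $\sum H_i^2=2I$. If they all map $U$ into $U''$, and $\pi,\pi''$ are the orthogonal projections onto these subspaces, then in the Frobenius norm
$$2\dim U=\sum\|\pi''H_i\pi\|^2\le\sum\|\pi''H_i\|^2=2\dim U''.$$
The next theorem gives $\kappa=6$ here, whereas the Fourier decay $|x|^{-2}$ of surface measure corresponds to $\kappa=5$.

**Theorem 6** (Nash inequality near a submanifold). *Let $Z\subset\mathbb{R}^d$ be a smooth submanifold of dimension $\ell<d$, let $\omega_*\in Z$, and put $\kappa=d-(\ell+\Delta(\omega_*))/2$. There is a neighborhood $O$ of $\omega_*$ such that, uniformly over $f\in L^1(\mathbb{R}^d)$ with $\operatorname{supp}\hat f\subset O$,*
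$$\|f\|_2\ \lesssim\ \delta^{\kappa/2}\int_{|x|\ge1/\delta}|f(x)|\,dx+\delta^{-1}\big\|\operatorname{dist}(\cdot,Z)\,\hat f\big\|_2 .\tag{1}$$

The idea is to treat the normal variables as times. If $\hat f$ is concentrated near $Z$, then $f$ nearly solves a dispersive system, whose wave packets travel along affine subspaces. The coefficient of a packet is bounded by the $L^1$ mass it meets at any one time. Comparing finitely many times leads to a Brascamp–Lieb inequality.

We first fix coordinates. Translating frequencies does not change $|f|$, and (1) is invariant under rotations. So we may assume that $\omega_*=0$ and that $Z$ is locally the graph of $h:\mathbb{R}^\ell\to\mathbb{R}^{d-\ell}$, with $h(0)=0$ and $dh(0)=0$. The Hessian of $h$ at $0$ is the second fundamental form. By Lemma 13, we can choose coordinates $(\xi,\zeta)\in\mathbb{R}^r\times\mathbb{R}^{\ell-r}$, with $r\ge\ell-\Delta(\omega_*)$, so that its restriction to $\mathbb{R}^r$ has defect zero.

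Let $H(t)$ be the Hessian of $t\cdot h$ in $\xi$ at the origin, and let $\mathcal L=\{H(t):t\in\mathbb{R}^{d-\ell}\}$. Since $U$ and $(\mathcal LU)^\perp$ form a null pair,
$$\dim\mathcal LU\ge\dim U\qquad\text{for every subspace }U\subset\mathbb{R}^r.\tag{2}$$

**Lemma 7.** *Let $r\ge1$. There are $t_1,\dots,t_J\in\mathbb{R}^{d-\ell}$ and $\eta>0$ such that, uniformly over $|\zeta|<\eta$ and continuous $F_j\ge0$ on $\mathbb{R}^r$,*
$$\int_{\mathbb{R}^r}\int_{|\xi|<\eta}\min_jF_j\big(x+\nabla_\xi(t_j\cdot h)(\xi,\zeta)\big)^2\,d\xi\,dx\ \lesssim\ \Big(\sum_j\int F_j\Big)^2 .$$

*Proof.* Take the $t_j$ from Lemma 15, and define submersions from a neighborhood of $0\in\mathbb{R}^{2\ell}$ to $\mathbb{R}^\ell$ by
$$B_j(x,\xi,y,\zeta)=\big(x+\nabla_\xi(t_j\cdot h)(\xi,\zeta),\ y+j\zeta\big).$$
Their differentials at the origin have the form $(x+H(t_j)\xi+N_j\zeta,\ y+j\zeta)$.

These linear maps have a finite Brascamp–Lieb constant for the exponents $p_j=2/J$. To see this, integrate first in $(x,\xi)$. By Lemma 15 and (A1), the result is at most $C\prod_jG_j(y+j\zeta)^{2/J}$, where $G_j$ is the marginal of the $j$th input. For $j\ne j'$ we have $\iint G_j(y+j\zeta)G_{j'}(y+j'\zeta)\,dy\,d\zeta\le\int G_j\int G_{j'}$. Hölder's inequality over the $J$ cyclically consecutive pairs proves the claim.

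By (A2), the corresponding inequality for the $B_j$ holds on a product of four balls of some radius $\eta$. Fix $|\zeta_0|<\eta$, and use as the $j$th input the product of $F_j$ and the indicator of the ball $B(j\zeta_0,(J+1)\theta)$. Restrict the integral on the left to $|y|<\theta$ and $|\zeta-\zeta_0|<\theta$, divide by $\theta^{2(\ell-r)}$, and let $\theta\to0$. (This step is void if $r=\ell$.) A minimum is at most a geometric mean, so we obtain, for $z=0$,
$$\int_{|x-z|<\eta}\int_{|\xi|<\eta}\min_jF_j\big(x+\nabla_\xi(t_j\cdot h)(\xi,\zeta_0)\big)^2\,d\xi\,dx\lesssim\Big(\sum_j\int_{B(z,C)}F_j\Big)^2 .$$
We have restricted the integrals on the right because only those values of $F_j$ enter on the left. Translating the $F_j$ gives the same bound for every $z$. Summing over a sufficiently fine lattice of points $z$ proves the lemma. □

*Proof of Theorem 6.* Decrease $\eta$ so that $h$ is smooth near $\{|\xi|,|\zeta|\le2\eta\}$. Choose a bounded $O$ on which $|\xi|,|\zeta|<\eta/2$ and $|\tau-h(\xi,\zeta)|\asymp\operatorname{dist}((\xi,\zeta,\tau),Z)$. Put $E=\|\operatorname{dist}(\cdot,Z)\hat f\|_2$.

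*Step 1: time slices.* For $t\in\mathbb{R}^{d-\ell}$, define
$$u_t=f(\cdot,t),\qquad v_t=e^{-it\cdot h}\hat u_t,\qquad a(t)=\|v_t\|_2,\qquad b(t)=\|u_t\|_1 .$$
Then $\|a\|_2\asymp\|f\|_2$, and
$$v_t(\xi,\zeta)=(2\pi)^{\ell-d}\int\hat f\big(\xi,\zeta,h(\xi,\zeta)+\sigma\big)e^{it\cdot\sigma}\,d\sigma .$$
Plancherel's theorem in $t$ and the bound $|e^{it'\cdot\sigma}-1|\le|t'||\sigma|$ give
$$\|a(\cdot+t')-a\|_2\le\Big(\int\|v_{t+t'}-v_t\|_2^2\,dt\Big)^{1/2}\lesssim|t'|\,E.\tag{3}$$

*Step 2: wave packets.* We claim that for almost every $t$,
$$a(t)\lesssim\delta^{r/4}\sum_jb(t-t_j/\delta)+e(t),\qquad e(t):=\sum_j\|v_t-v_{t-t_j/\delta}\|_2 .\tag{4}$$
If $r=0$, this holds with $J=1$ and $t_1=0$, because $|\hat u_t|\le b(t)$.

Let $r\ge1$. Put $\rho=\delta^{1/2}$, and fix a smooth $\chi$ supported in the unit ball of $\mathbb{R}^r$ with $\|\chi\|_2=1$. Define
$$Ww(x,\xi)=\int w(\xi')\,\chi\Big(\frac{\xi'-\xi}{\rho}\Big)e^{ix\cdot\xi'/\delta}\,d\xi' .$$
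By Plancherel's theorem, $\|Ww\|_2=(2\pi)^{r/2}\delta^{3r/4}\|w\|_2$. Fix $\zeta$, and take
$$w=\hat u_t(\cdot,\zeta),\qquad w_j=e^{it_j\cdot h(\cdot,\zeta)/\delta}\,\hat u_{t-t_j/\delta}(\cdot,\zeta).$$
Then $|w-w_j|=|v_t-v_{t-t_j/\delta}|(\cdot,\zeta)$, and $Ww$ vanishes for $|\xi|\ge\eta$.

The function $\hat u_{t-t_j/\delta}(\cdot,\zeta)$ is the Fourier transform of some $g_j$ on $\mathbb{R}^r$ with $\|g_j\|_1\le b(t-t_j/\delta)$. Insert $\hat g_j(\xi')=\int g_j(y)e^{-iy\cdot\xi'}dy$ in $Ww_j$, and substitute $\xi'=\xi+\rho\nu$. Up to a term independent of $\nu$, the phase becomes
$$\rho^{-1}\big(x+\nabla_\xi(t_j\cdot h)(\xi,\zeta)-\delta y\big)\cdot\nu+R(\nu).$$
Since $\rho^2=\delta$, each derivative of the Taylor remainder $R$ is bounded on $|\nu|\le1$, uniformly in all parameters. Integration by parts in $\nu$ therefore gives, for $|\xi|<\eta$,
$$|Ww_j(x,\xi)|\le F_j\big(x+\nabla_\xi(t_j\cdot h)(\xi,\zeta)\big),$$
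where
$$F_j(z)=C\rho^r\int|g_j(y)|\Big(1+\frac{|z-\delta y|}{\rho}\Big)^{-r-1}dy,\qquad\int F_j\lesssim\delta^r\,b(t-t_j/\delta).$$
Now $|Ww|\le\min_j|Ww_j|+\sum_j|W(w-w_j)|$. Lemma 7 yields
$$\delta^{3r/4}\|w\|_2\lesssim\delta^r\sum_jb(t-t_j/\delta)+\delta^{3r/4}\sum_j\|w-w_j\|_2 .$$
Taking the $L^2$ norm over $|\zeta|<\eta$ proves (4).

*Step 3: averaging in time.* Let $\beta$ be the uniform probability density on $\{|t|\le1/\delta\}$, so that $\|\beta\|_2\asymp\delta^{(d-\ell)/2}$. By (3), both $\|e\|_2$ and $\|a-a*\beta\|_2$ are $\lesssim E/\delta$.

Put $K=2+\max_j|t_j|$ and convolve (4) with $\beta$. At points with $|t|\ge K/\delta$, the result involves $b$ only on $\{|t|\ge1/\delta\}$. Young's inequality gives
$$\|a\|_{L^2(|t|\ge K/\delta)}\lesssim\delta^{r/4+(d-\ell)/2}\int_{|t|\ge1/\delta}b(t)\,dt+E/\delta .$$
A translation of length $2K/\delta$ moves the remaining ball into this region. By (3), the same bound thus holds for $\|a\|_2$. Since $d-\ell+r/2\ge\kappa$, we obtain (1). □

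## 5 Spectral Zeros & Main Theorems

### 5.1 Smooth zero sets

*Assumption Z. The set $Z=\{\Psi=0\}$ is a nonempty compact smooth submanifold without boundary, of dimension $\ell<d$. For some $m\ge1$, $\Psi\asymp\operatorname{dist}(\cdot,Z)^{2m}$ near $Z$. Outside a bounded set, $\Psi_0\lesssim\Psi$.*

The last condition ensures that any loss is caused by the zeros rather than by high frequencies.

**Theorem 8.** *Suppose Assumption Z holds. Let $s\ge0$ and $\Delta=\max_{\omega\in Z}\Delta(\omega)$. Then*
$$\varepsilon^{\alpha(d-\ell/2-\Delta/6)}\ \lesssim\ M_s(\varepsilon)\ \lesssim\ \varepsilon^{\alpha(d-\ell/2-\Delta/2)}.\tag{5}$$
*In particular, no exponent larger than $\alpha(d-\ell/2)$ is ever possible, and*
$$M_s(\varepsilon)\asymp\varepsilon^{\frac{4s+2d-\ell}{4s+2d-\ell+4m}}\quad\text{if and only if}\quad\Delta=0 .$$
*The upper bound in (5) is also attained whenever $Z$ is, near some point of maximal defect, the graph of a quadratic map over its tangent space.*

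*Proof. Upper bound.* Put $\kappa=d-(\ell+\Delta)/2$. Choose finitely many smooth $\chi_i\ge0$ with $\sum\chi_i\ge1$ near $Z$, each compactly supported in a neighborhood on which Theorem 6 applies and $\Psi\asymp\operatorname{dist}(\cdot,Z)^{2m}$. Define $f_i$ by $\hat f_i=\chi_i\hat\mu$.

As $f_i$ is the convolution of $\mu$ with a fixed Schwartz function, $\int|x|^s|f_i|\lesssim1$. The integral in (1) is therefore $\lesssim\delta^s$. Next, apply the inequality $y\le\theta+\theta^{1-m}y^m$ with $y=\operatorname{dist}(\cdot,Z)/\delta$. For a small constant $\theta$, the resulting term $C\theta\|f_i\|_2$ is absorbed on the left of (1), and
$$\|f_i\|_2\lesssim\delta^{s+\kappa/2}+\delta^{-m}\gamma(P,Q).$$
Away from $Z$ we have $\Psi_0\lesssim\Psi$, so $\gamma_0\lesssim\gamma+\sum_i\|f_i\|_2$. Choosing $\delta^{s+\kappa/2+m}=\varepsilon$ gives the bound.

*Lower bound.* At a point of maximal defect, take a null pair $(U,U')$ of size $\ell+\Delta$. Then $(U\cap U',\,U+U')$ is a null pair of the same size. Decompose the tangent space orthogonally as $T_1\oplus T_2\oplus T_3$, where $T_1=U\cap U'$ and $T_1\oplus T_2=U+U'$. Thus
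$$\mathrm{II}(T_1,T_1\oplus T_2)=0,\qquad\dim T_1-\dim T_3=\Delta .$$
Center a box at this point, with half-sides $\delta^{1/3},\delta^{1/2},\delta^{2/3}$ along $T_1,T_2,T_3$ and $\delta$ in the normal directions. Locally $Z$ is the graph of $\frac12\mathrm{II}(\xi,\xi)+O(|\xi|^3)$, and every term of this expression is $O(\delta)$ on the box. Hence $\Psi\lesssim\delta^{2m}$ there. The volume of the box is of order $\delta^{d-\ell/2-\Delta/6}$, and Corollary 3 applies.

For a quadratic graph there is no cubic remainder. We may then use half-sides $c,\delta^{1/2},\delta$ along $T_1,T_2,T_3$, with $c$ a small constant, and the volume is of order $\delta^{d-\ell/2-\Delta/2}$. The equivalence follows from (5), because $\alpha$ is strictly increasing. □

**Remark 9.** (a) With a Gaussian reference, Assumption Z is met by many compactly supported kernels. Take a sufficiently smooth Wendland kernel, whose spectrum is positive and decays like a power [23], and multiply its spectrum by a polynomial such as $(|\omega|^2-1)^2$ or, in $\mathbb{R}^3$, $(\omega_1^2+\omega_2^2-1)^2+\omega_3^2$. This applies a differential operator to the kernel and does not enlarge its support.

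(b) In codimension at least two, a generic compact submanifold has $\Delta=0$. Indeed, a positive defect gives a nested null pair of dimensions $a\ge1$ and $a+b$, with $2a+b=\ell+1$. Such a pair imposes at least $a(a+1)+2ab$ linear conditions on $\mathrm{II}$, and the pairs form a family of dimension $ab+(a+b)(a-1)$. The difference is $\ell+1$. The defective 2-jets thus form a semialgebraic set of codimension greater than $\ell$, which a generic embedding avoids by Thom's transversality theorem.

### 5.2 Spline kernels

For an integer $m\ge1$, the $2m$-fold convolutions of the indicators of a cube and of a ball are the *product* and *radial* $B_{2m-1}$-splines. Up to constants, their spectra are
$$\Psi_{\rm prod}(\omega)=\prod_{i=1}^d\Big(\frac{\sin(\omega_i/2)}{\omega_i/2}\Big)^{2m},\qquad\Psi_{\rm rad}(\omega)=\Big(\frac{J_{d/2}(|\omega|)}{|\omega|^{d/2}}\Big)^{2m}.$$
The first vanishes on infinitely many crossing hyperplanes and the second on infinitely many spheres, so neither satisfies Assumption Z. Their special structure allows classical inequalities to take the place of Theorem 6.

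**Theorem 10.** *(i) For the product spline, if $\Psi_0\lesssim\prod_i(1+|\omega_i|)^{-2m}$, then*
$$M_0(\varepsilon)\asymp\varepsilon^{1/(2m+1)}.$$
*(ii) For the radial spline with $d\ge2$, if $\Psi_0\lesssim(1+|\omega|)^{-m(d+1)}$, then*
$$M_0(\varepsilon)\asymp\varepsilon^{(d+1)/(d+1+4m)}.$$

Gaussian references always satisfy these hypotheses. For $m=1$, so do the Laplacian kernels $e^{-\|x\|_1}$ in (i) and $e^{-|x|}$ in (ii).

*Proof.* Let $\kappa=1$ in (i) and $\kappa=(d+1)/2$ in (ii). The claimed exponent is $\alpha=\kappa/(\kappa+2m)$. For the lower bounds, apply Corollary 3 to a box with half-sides $(\delta,1,\dots,1)$ at $(2\pi,0,\dots,0)$ in (i), and to a box with half-sides $(\delta,\delta^{1/2},\dots,\delta^{1/2})$ tangent to the first sphere in (ii). We turn to the upper bounds.

(i) Fix a smooth $0\le\chi\le1$, equal to one on $[-\pi,\pi]^d$ and supported in $(-\frac{3\pi}2,\frac{3\pi}2)^d$. For $k\in\mathbb Z^d$, put
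$$\hat f_k=\chi(\cdot-2\pi k)\hat\mu,\quad p_k=\prod_i|\omega_i-2\pi k_i|,\quad E_k=\int p_k^{2m}|\hat f_k|^2,\quad w_k=\prod_i(1+|k_i|)^{-2m}.$$
Then $\|f_k\|_1\lesssim1$ and $\sum w_kE_k\lesssim\gamma^2$.

Apply the one-dimensional Sobolev inequality $\|u\|_4\lesssim\||\omega|^{1/4}\hat u\|_2$ to $e^{-2\pi ik\cdot x}f_k$ in each variable, interchanging norms by Minkowski's inequality. This gives $\|f_k\|_4^2\lesssim\int p_k^{1/2}|\hat f_k|^2$. Two applications of Hölder's inequality yield
$$\|f_k\|_2^3\le\|f_k\|_1\|f_k\|_4^2\lesssim E_k^{1/(4m)}\|f_k\|_2^{2-1/(2m)} .$$
Hence $\|f_k\|_2^2\lesssim E_k^\alpha$. Since $\sum w_k<\infty$,
$$\gamma_0^2\lesssim\sum w_kE_k^\alpha\lesssim\Big(\sum w_kE_k\Big)^\alpha\lesssim\gamma^{2\alpha}.$$

(ii) Let $z(\varrho)$ be the distance from $\varrho$ to the positive zeros of $J_{d/2}$, truncated at $1$. These zeros are simple, and the asymptotics of $J_{d/2}$ and its derivative give
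$$\Psi_{\rm rad}(\omega)\asymp z(|\omega|)^{2m}(1+|\omega|)^{-m(d+1)}.$$
Take a smooth dyadic partition of unity $\chi_R$, $R=1,2,4,\dots$, with $|\omega|\le 2R$ and $1+|\omega|\asymp R$ on $\operatorname{supp}\chi_R$. Put
$$\hat f_R=\chi_R\hat\mu,\qquad E_R=\int z(|\omega|)^{2m}|\hat f_R|^2,\qquad w_R=R^{-m(d+1)}.$$
Again $\|f_R\|_1\lesssim1$ and $\sum w_RE_R\lesssim\gamma^2$.

Let $q=2(d+1)/(d-1)$. There are $O(R)$ zeros in $[0,2R+1]$, so $\int_0^{2R}(1+(z/\theta)^{2m})^{-1}d\varrho\lesssim R\theta$ for $0<\theta\le1$. Polar coordinates, (A3) and the Cauchy–Schwarz inequality give
$$\|f_R\|_q\lesssim R^{\frac{d-1}{2(d+1)}}\int_0^{2R}\|\hat f_R\|_{L^2(|\omega|=\varrho)}\,d\varrho\lesssim R^{\frac d{d+1}}\theta^{1/2}\big(\|\hat f_R\|_2+\theta^{-m}E_R^{1/2}\big).$$
If $f_R\ne0$, choose $\theta^{2m}=E_R/\|\hat f_R\|_2^2\le1$. Hölder's inequality in the form $\|f\|_2^{d+3}\le\|f\|_1^2\|f\|_q^{d+1}$ then gives $\|f_R\|_2^2\lesssim R^d\theta^\kappa$, that is, $\|f_R\|_2^2\lesssim R^{d(1-\alpha)}E_R^\alpha$. Therefore
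$$\gamma_0^2\lesssim\sum w_RR^{d(1-\alpha)}E_R^\alpha\le\Big(\sum w_RR^d\Big)^{1-\alpha}\Big(\sum w_RE_R\Big)^\alpha\lesssim\gamma^{2\alpha}.\qquad\square$$

Both spectra vanish to order $2m$ along hypersurfaces. Yet the exponent of the product spline is the same in every dimension, while that of the radial spline tends to one as $d\to\infty$. The difference is due to curvature.

### 5.3 Arbitrary compactly supported kernels

The next result is a quantitative form of [19, Corollary 17]. It also shows that compact support guarantees no Hölder bound, even under moment conditions.

**Theorem 11.** *Let $\psi_0$ be Gaussian and put $L=\log(1/\varepsilon)$.*

*(i) Every compactly supported kernel satisfies $M_0(\varepsilon)\le\exp(-cL^{2/3})$ for some $c>0$.*

*(ii) There is a compactly supported kernel such that $M_s(\varepsilon)\ge\exp\big(-C_sL^{2/3}(\log L)^{4/3}\big)$ for every $s\ge0$.*

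*Proof.* (i) The spectrum extends to an entire function with $|\Psi(z)|\le Ce^{C|z|}$. Fix $\omega_1$ with $\Psi(\omega_1)>0$. For each unit vector $u$, apply (A4) to $F(z)=\Psi(\omega_1+zu)/\Psi(\omega_1)$, with $R=L^{1/3}$ and $\eta=\exp(-c_1L^{2/3})$. If $c_1$ is small and $L$ is large, then $\log|F|\ge-L/2$ on $[-R,R]$ outside a set of length at most $8\eta R$.

By polar coordinates, $\{\Psi<\varepsilon\}\cap B(\omega_1,R)$ has volume $\lesssim\eta R^d$. Split $\gamma_0^2$ over this set, the exterior of the ball, and $\{\Psi\ge\varepsilon\}$. If $\gamma\le\varepsilon$, we obtain
$$\gamma_0^2\lesssim\eta R^d+e^{-cR^2}+\varepsilon,$$
which proves the claim.

(ii) Let $m_j=\lceil2^j/j^2\rceil$ and
$$\Psi(\omega)=\prod_{i=1}^d\prod_{j\ge1}\Big(\frac{\sin(2^{-j}\omega_i)}{2^{-j}\omega_i}\Big)^{2m_j}.$$
This is the characteristic function of a sum of independent uniform vectors, and the sum is bounded because $\sum m_j2^{-j}<\infty$. As $\Psi$ is nonnegative and integrable, it is the spectrum of a compactly supported kernel.

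On the box at $(2^j\pi,0,\dots,0)$ with half-sides $(\delta,1,\dots,1)$, we have $\Psi\le\delta^{2m_j}$ and $\Psi_0\ge\exp(-C4^j)$. With $\delta=\exp(-4^j)$, Lemma 2 gives
$$\gamma\lesssim\exp(-8^j/j^2),\qquad\gamma_0\ge\exp(-C_s4^j).$$
Take the least $j$ with $8^j/j^2\ge2L$. Then $\gamma\le\varepsilon$ and $4^j\lesssim L^{2/3}(\log L)^{4/3}$. □

Table 1 collects our answers to the first two questions of §3.

| Kernel | Zero set | $M_0(\varepsilon)$ | Reference |
|---|---|---|---|
| Assumption Z, $\Delta=0$ | dimension $\ell$ | $\asymp\varepsilon^{(2d-\ell)/(2d-\ell+4m)}$ | Theorem 8 |
| Assumption Z, $\Delta>0$ | dimension $\ell$ | larger by a power of $1/\varepsilon$ | Theorem 8 |
| Product $B_{2m-1}$-spline | hyperplanes | $\asymp\varepsilon^{1/(2m+1)}$ | Theorem 10 |
| Radial $B_{2m-1}$-spline | spheres | $\asymp\varepsilon^{(d+1)/(d+1+4m)}$ | Theorem 10 |
| Compact support, worst case | zeros of unbounded order | $\exp(-L^{2/3+o(1)})$ | Theorem 11 |

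Table 1: The modulus of injectivity over all probability measures, with a Gaussian reference and $L=\log(1/\varepsilon)$.

## 6 A Limitation of Spline Kernels in Testing

A small MMD does not by itself imply low power, since the critical value of the test may be small too. We now show that the loss persists under exact calibration.

Let $(X_i,Y_i)$, $i\le n$, be independent with law $P\otimes Q$. For signs $\sigma\in\{\pm1\}^n$, put
$$K_{ij}=\psi(X_i-X_j)+\psi(Y_i-Y_j)-\psi(X_i-Y_j)-\psi(Y_i-X_j),\qquad S_n(\sigma)=\frac1n\sum_{i\ne j}\sigma_i\sigma_jK_{ij}.$$
Fix $a\in(0,1)$. The *$\psi$-test* rejects when $S_n(\mathbf 1)$ exceeds the $(1-a)$-quantile of $S_n(\sigma)$ over uniform signs, given the data. This is the permutation test that swaps $X_i$ and $Y_i$, and its level is at most $a$.

**Theorem 12.** *Let $\psi,\psi_0$ be as in Theorem 10, let $\alpha$ be the exponent found there, and let $\varepsilon_n\to0$. Consider the alternatives with $\gamma_0(P,Q)\ge\varepsilon_n$.*

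*(i) The power of the $\psi_0$-test tends to one uniformly if $n\varepsilon_n^2\to\infty$. The same holds for the $\psi$-test if $n\varepsilon_n^{2/\alpha}\to\infty$.*

*(ii) If $n\varepsilon_n^{2/\alpha}\to0$, there is a sequence of these alternatives along which the power of the $\psi$-test tends to $a$.*

*Proof.* (i) For any kernel, $\mathbb EK_{12}=\gamma^2$, and the Cauchy–Schwarz inequality in the Hilbert space gives $|\mathbb E[K_{12}\mid X_1,Y_1]|\lesssim\gamma$. By the variance formula for $U$-statistics, $S_n(\mathbf1)$ has mean $(n-1)\gamma^2$ and variance $\lesssim n\gamma^2+1$. The conditional second moment of $S_n(\sigma)$ is bounded, and hence so is the critical value. Thus the power tends to one when $n\gamma^2\to\infty$. Apply this to $\psi_0$, and then to $\psi$ using $\gamma\gtrsim\gamma_0^{1/\alpha}$.

(ii) Use the pairs from the lower bound in Theorem 10, with $\delta^{\kappa/2}=C\varepsilon_n$. They satisfy $\gamma_0\ge\varepsilon_n$ and $n\gamma^2\to0$. Put $D_i=\mathbb 1\{X_i=0\}-\mathbb 1\{Y_i=0\}$. These variables have a fixed law, with mean zero and variance $1/2$. Write
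$$K_{ij}=\psi(0)D_iD_j+R_{ij}.$$
The bounded variable $R_{12}$ vanishes unless two of the four observations, not both at the origin, differ by an element of $\operatorname{supp}\psi$. The densities in Lemma 2 tend to zero uniformly, so $\mathbb ER_{12}^2\to0$. Moreover, $R_{12}$ has the same conditional mean given $(X_1,Y_1)$ as $K_{12}$.

The contribution of the $R_{ij}$ to $S_n(\mathbf1)$ therefore has second moment $\lesssim n^2\gamma^4+n\gamma^2+\mathbb ER_{12}^2\to0$. Under random signs, its second moment is at most $2\mathbb ER_{12}^2$. In both cases,
$$S_n(\sigma)=\psi(0)\Big[\Big(n^{-1/2}\sum_i\sigma_iD_i\Big)^2-n^{-1}\sum_iD_i^2\Big]+o_P(1).$$
By the central limit theorem, the law of $S_n(\mathbf1)$ converges to that of $\psi(0)(N^2-1)/2$, where $N$ is standard normal. The conditional law of $S_n(\sigma)$ converges in probability to the same limit. The limiting distribution function is continuous and strictly increasing on its support. So the critical value converges in probability to its $(1-a)$-quantile, and the power tends to $a$. □

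This answers the third question. Differences that the Gaussian test detects with order $n$ observations require, in the worst case, order $n^3$ with the product $B_1$-spline, $n^5$ with the product cubic spline, and $n^{(d+5)/(d+1)}$ with the radial $B_1$-spline.

## 7 Concluding Remarks

The support of the spectrum decides whether an embedding is injective. We have shown that its stability also depends on the order, dimension and curvature of the spectral zeros, and we have identified exactly which curvature condition gives the best exponent. No moment bound of finite order removes the loss. Where compact support is wanted for computational reasons, these results favor kernels with positive spectrum, such as Wendland's, over B-splines.

When $\Delta>0$ and the zero set is not quadratic, Theorem 8 confines the exponent to an interval without determining it. We do not know whether the boxes of Corollary 3 give the exact exponent for every analytic spectrum in every dimension.

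## Appendix A Results Quoted from Analysis

**(A1) Brascamp–Lieb inequality** [3]. Let $L_j:\mathbb{R}^N\to\mathbb{R}^{N_j}$ be linear surjections and let $p_j\in(0,1]$. Suppose that $\dim V\le\sum_jp_j\dim L_jV$ for every subspace $V$, with equality for $V=\mathbb{R}^N$. Then there is $C<\infty$ such that, for all $F_j\ge0$,
$$\int\prod_j(F_j\circ L_j)^{p_j}\le C\prod_j\Big(\int F_j\Big)^{p_j}.\tag{6}$$

**(A2) Nonlinear Brascamp–Lieb inequality** [2, Theorem 1.1]. Suppose (6) holds, and the $B_j$ are $C^2$ submersions near $0$ with $dB_j(0)=L_j$. Then (6) holds with $B_j$ in place of $L_j$ and $2C$ in place of $C$, when the integral on the left is taken over a suitable neighborhood of $0$.

**(A3) Stein–Tomas theorem** [21, Chapter IX]. Let $d\ge2$ and $q=2(d+1)/(d-1)$, and let $\sigma_\varrho$ be surface measure on the sphere of radius $\varrho$. Then
$$\|\widehat{g\,d\sigma_\varrho}\|_q\le C_d\,\varrho^{\frac{d-1}{2(d+1)}}\|g\|_{L^2(\sigma_\varrho)}.$$
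The dependence on $\varrho$ follows by scaling.

**(A4) Minimum modulus theorem** [14, Chapter I, Theorem 11]. Let $F$ be holomorphic in $|z|\le2eR$ with $F(0)=1$, and let $0<\eta<1$. For $|z|\le R$, outside discs whose radii sum to at most $4\eta R$,
$$\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|w|=2eR}|F(w)|.$$

## Appendix B Lemmas from Linear Algebra

**Lemma 13.** *A symmetric bilinear map of defect $\Delta$ on $T$ has defect zero on some subspace of codimension at most $\Delta$.*

*Proof.* It suffices to find, when $\Delta>0$, a hyperplane on which the defect is at most $\Delta-1$. Put $N=\dim T+\Delta$. Among null pairs of size $N$, choose $(A,A')$ with $\dim A$ minimal. Then $\dim A\ge\Delta>0$. For any null pair $(U,U')$, the pairs
$$(U\cap A,\ U'+A')\qquad\text{and}\qquad(U+A,\ U'\cap A')\tag{7}$$
are null, and their sizes add up to $N+\dim U+\dim U'$. If $(U,U')$ has size $N$, then so do both pairs in (7), and minimality gives $A\subset U$. By symmetry, $A$ lies in both members of every null pair of size $N$.

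Take a hyperplane that does not contain $A$. If it contained a null pair $(U,U')$ of size at least $N-1$, one of the pairs in (7) would have size $N$. This would force $A\subset U$ or $A\subset U'$, which is impossible. So null pairs in the hyperplane have size at most $N-2$, as required. □

The next lemma is the known comparison between commutative and noncommutative rank [6, 8], which goes back to an argument of Flanders [7]. We include a proof because we need the strict inequality.

**Lemma 14.** *Let $\mathcal L$ be a linear space of maps $X\to Y$ between finite-dimensional real spaces, with maximal rank $k\ge1$. There is a subspace $U\subset X$ with $\operatorname{codim}U+\dim\mathcal LU\le2k-1$.*

*Proof.* We use induction on $k$. Let $H_0\in\mathcal L$ have rank $k$, kernel $K$ and image $I$. Write $X=X_1\oplus K$ and $Y=I\oplus Y_1$. Every $H\in\mathcal L$ maps $K$ into $I$, since otherwise $H_0+\theta H$ would have rank greater than $k$ for small $\theta\neq0$. Hence the rank of $H$ is at least the sum of the ranks of its blocks $K\to I$ and $X_1\to Y_1$.

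A generic $H$ maximizes both of these ranks, so one of the two spaces of blocks has maximal rank at most $k/2$. For that space of blocks there is a subspace $U_1$ of the domain whose codimension and image dimension sum to at most $k-1$. This follows by induction, or trivially if the blocks vanish. Take $U=U_1$ in the first case and $U=U_1\oplus K$ in the second. Either choice adds at most $k$ to the sum. □

**Lemma 15.** *Let $H(t)$ be $r\times r$ matrices, $r\ge1$, depending linearly on $t\in\mathbb{R}^p$ and satisfying (2). Put $L_t(x,\xi)=x+H(t)\xi$. There are $J\ge2$ and $t_1,\dots,t_J$ such that, for every subspace $V\subset\mathbb{R}^{2r}$,*
$$\dim V\le\frac2J\sum_{j=1}^J\dim L_{t_j}V,$$
*with equality for $V=\mathbb{R}^{2r}$.*

*Proof.* The equality holds because each $L_t$ is surjective. Fix $V$, and let $R_0$ and $R$ be the least and greatest values of $\dim L_tV$. We first show that
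$$\dim V\le2R,\qquad\text{and}\qquad\dim V\le2R-1\ \text{ if }R_0<R.\tag{8}$$
Applying a shear $(x,\xi)\mapsto(x+H(t_0)\xi,\xi)$ to $V$ merely translates the parameter $t$. So, in proving (8), we may assume that $C=L_0V$ has dimension $R_0$. Let $A=\{\xi:(0,\xi)\in V\}$, so that $\dim V=R_0+\dim A$. Let $k$ be the maximal rank of the maps $A\to\mathbb{R}^r/C$ induced by the $H(t)$.

Choose $v_1,\dots,v_{R_0}\in V$ whose images under $L_0$ form a basis of $C$. Choose also $t$ and $a_1,\dots,a_k\in A$ with the $H(t)a_i$ independent modulo $C$. The vectors $L_{\theta t}v_i$ and $\theta^{-1}L_{\theta t}(0,a_i)$ are then independent for small $\theta\ne0$. Thus $R\ge R_0+k$.

If $k=0$, then $\mathcal LA\subset C$. By (2), $\dim A\le R_0$, so $\dim V\le2R_0$. If $k\ge1$, Lemma 14 and (2) give a subspace $U\subset A$ with
$$2k-1\ge(\dim A-\dim U)+(\dim\mathcal LU-R_0)\ge\dim A-R_0 .$$
Hence $\dim V\le2R_0+2k-1\le2R-1$. This proves (8).

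Now put $N=(r+1)^p$, $J=2rN$ and $t_j=(j,j^{r+1},\dots,j^{(r+1)^{p-1}})$. These choices do not depend on $V$. If $R_0=R$, the lemma follows at once from (8).

Otherwise, some $R\times R$ minor of $L_t|_V$ is a nonzero polynomial in $t$ of degree at most $r$. Substituting $t_j$ sends its distinct monomials to distinct powers of $j$, so it becomes a nonzero polynomial in $j$ of degree less than $N$. Thus $\dim L_{t_j}V=R$ for all but at most $N$ indices, and
$$\frac2J\sum_j\dim L_{t_j}V\ge2R-\frac{2RN}{J}\ge2R-1\ge\dim V.\qquad\square$$

## References

[1] D. Belomestny and A. Goldenshluger. Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, 49, 2021.

[2] J. Bennett, N. Bez, S. Buschenhenke, M. G. Cowling, and T. C. Flock. On the nonlinear Brascamp–Lieb inequality. *Duke Math. J.*, 169, 2020.

[3] J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.*, 17, 2008.

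[4] M. Berta, D. Sutter, and M. Walter. Quantum Brascamp–Lieb dualities. *Comm. Math. Phys.*, 401, 2023.

[5] G. De Palma and D. Trevisan. The generalized strong subadditivity of the von Neumann entropy for bosonic quantum systems. *J. Math. Phys.*, 65, 2024.

[6] H. Derksen and V. Makam. On non-commutative rank and tensor rank. *Linear Multilinear Algebra*, 66, 2018.

[7] H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37, 1962.

[8] M. Fortin and C. Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.*, 52, 2004.

[9] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson. Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling. *Geom. Funct. Anal.*, 28, 2018.

[10] A. Goldenshluger and T. Kim. Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. arXiv:2101.02491, 2021.

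[11] P. T. Gressman. On the Oberlin affine curvature condition. *Duke Math. J.*, 168, 2019.

[12] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.*, 13, 2012.

[13] P. Hall and A. Meister. A ridge-parameter approach to deconvolution. *Ann. Statist.*, 35, 2007.

[14] B. Ja. Levin. *Distribution of Zeros of Entire Functions*. American Mathematical Society, revised edition, 1980.

[15] T. Modeste and C. Dombry. Characterization of translation invariant MMD on $\mathbb{R}^d$ and connections with Wasserstein distances. *J. Mach. Learn. Res.*, 25, 2024.

[16] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80, 1958.

[17] M. Pegoraro. Kernel mean embeddings: universal Fourier families with sharp inverse bounds. arXiv:2612.02715, 2026.

[18] C.-J. Simon-Gabriel, A. Barp, B. Schölkopf, and L. Mackey. Metrizing weak convergence with maximum mean discrepancies. *J. Mach. Learn. Res.*, 24, 2023.

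[19] B. K. Sriperumbudur, A. Gretton, K. Fukumizu, G. Lanckriet, and B. Schölkopf. Injective Hilbert space embeddings of probability measures. In *Proc. COLT*, 2008. Numbering follows the version of February 20, 2008.

[20] B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *J. Mach. Learn. Res.*, 11, 2010.

[21] E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.

[22] T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *J. Mach. Learn. Res.*, 24, 2023.

[23] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
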